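# Learning the Induction Head in Superposition: Optimal Width and a Sharp Threshold for Relative Positional Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

An induction head completes a repeated pattern by combining a previous token head with two associative memories. Wang and Sato argued that, with relative positional encoding, three gradient steps produce a previous-token score that does not depend on position. Their analysis uses orthonormal embeddings, infinite data and a linearized network, and it does not show that the trained model predicts correctly.

This paper analyzes the same three steps for the exact network, with Gaussian embeddings and a finite sample. Let $V$ be the vocabulary size and fix a large training length $T$. We prove that $O(V\log V)$ sequences suffice for correct prediction on every induction prompt of length up to $\exp(\Omega(T^2/\log T))$. In the original architecture, the required width has a sharp threshold at $2V\log V$. One frozen query bias lowers it to $O(\sqrt{V\log V})$, which no choice of the trained weights can improve. The sample size is also of optimal order.

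## 1 Introduction

Given a context $\dots A\,B\dots A$, a transformer can predict $B$ with a two-layer circuit called the induction head [1, 2]. Bietti et al. [3] described how this circuit arises when three weight matrices each take one gradient step. With absolute positional encoding, the previous-token score that they obtain decays along the sequence. Wang and Sato [4] repeated the calculation with relative positional encoding (RPE) and found a score that is the same at all positions.

However, this score does not decide whether the model works. The first layer must overcome every competing offset, including unseen ones. The second layer must overcome the unintended associations stored in the same gradient steps. Moreover, orthonormal embeddings need one dimension for every token and every offset, whereas language models are usually much narrower than their vocabulary.

In this paper, we remove the orthogonality assumption, the population limit and the linearization, and we follow the trained network to its prediction. Our contributions are as follows.

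- We prove that three gradient steps on sequences of length $T$ give correct predictions on all induction prompts of length up to $\exp(T^2/(64\log T))$. Lowering one temperature at test time extends this to lengths exponential in the width $d$.
- For the architecture of [4], we locate the threshold $d=2V\log V$ and compute the limiting memory recall when $d$ is proportional to $V$.
- With one frozen query bias, we show that $d\asymp\sqrt{V\log V}$ suffices. For fixed $T$, we prove matching bounds on the width, the sample size and the logarithm of the range of the previous token head.

## 2 Related work

| Paper | Previous token head | Embeddings | Loss |
|---|---|---|---|
| Bietti et al. [3]; Wang and Sato [4] | learned, linearized analysis | treated as orthonormal | population |
| Nichani et al. [5]; Chen et al. [6] | learned | one-hot | population |
| Kawata et al. [7] | supplied in the input | one-hot | empirical |
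| Vural et al. [8] | replaced by a marker | Gaussian, $d\ll V$ | empirical |
| This paper | learned, exact network | Gaussian, $d\asymp\sqrt{V\log V}$ with a bias | empirical |

*Table 1: Settings of the closest training analyses.*

**Associative memory.** Sums of outer products of random embeddings can store far more than $d$ associations [9, 10]. For Gaussian embeddings, Barnfield et al. [11] proved that linear storage of $V$ pairs has the threshold $d^2=2V\log V$; see also [12].

The closest training result in this regime is that of Vural et al. [8]. They analyze three empirical gradient steps for one attention layer, with the relevant position marked in the input. They obtain explicit trade-offs in the sequence length, up to logarithmic factors. We learn both layers and obtain the exact order in $V$, but our dependence on the training length is an unspecified polynomial.

**In-context learning and induction head.** Nichani et al. [5] and Chen et al. [6] analyze the learning of induction heads on Markov data. Musat et al. [13] identify an invariant manifold of the population dynamics with orthonormal embeddings. Kawata et al. [7] prove finite-sample, out-of-distribution guarantees for a one-layer model. Our top-down schedule and the reading of gradients as associative memories come from [3].

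**Length generalization and positional encoding.** We use the key-side encoding of Shaw et al. [14], frozen as in [4]. A query bias for RPE appears in Transformer-XL [15]. Singh et al. [16] explain rotary offset selection by a direction shared across tokens and quantify attention dilution. They leave open whether training produces that structure. Our two width results measure the cost of lacking a shared direction in additive RPE.

## 3 Preliminaries

### 3.1 Transformer architecture

We use the attention-only model of [4]. The embeddings $e_v$ and unembeddings $u_v$ are the columns of $E,U\in\mathbb R^{d\times V}$, and $r_{-j}$ encodes offset $j\ge0$. The query matrices are the identity. Write $\Phi=W_O^1W_V^1$ and $\Gamma_i=(W_K^i)^\top$, and let $\sigma$ denote softmax. On input $z_{1:\ell}$, the model computes

$$
\begin{aligned}
\theta_{ts}&=(e_{z_s}+r_{s-t})^\top\Gamma_1(e_{z_t}+b)\qquad(s\le t),\\
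x_t&=e_{z_t}+\Phi\sum_{s\le t}\sigma(\theta_t)_s\,e_{z_s},\\
a&=\sigma\big((\lambda\,x_t^\top\Gamma_2x_\ell)_{t\le\ell}\big),\\
\xi&=U^\top\Big(W_O^2W_V^2\sum_ta_tx_t+x_\ell\Big).
\end{aligned}
$$

The **plain model** has $b=0$ and is the model of [4]. In the **biased model**, $b$ is one more frozen random vector. The inverse temperature $\lambda$ equals $1$ during training. We allow $\lambda\ge1$ at test time, as in the rescaling of [4, Definition 3].

### 3.2 Associative memory

**Assumption 1 (Gaussian embeddings).** The entries of $E$, $U$, the vectors $r_{-j}$, the matrices $W_V^1,W_O^1,W_V^2$, and $b$ in the biased model are independent $\mathcal N(0,1/d)$. They are never trained.

We keep all interference between these vectors. Following [3, 4], the **memory recall** of the first layer is

$$
R=\frac1V\,\#\Big\{v:\ \arg\max_{0\le j<T}\ r_{-j}^\top\Gamma_1e_v=1\Big\}.
$$

### 3.3 Induction head

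**Definition 1.** An *induction prompt* with trigger $q$ and answer $y$ is a sequence that ends with $q$, contains an earlier $q$, and has $y$ after every earlier $q$. A model *solves induction up to length $L$* if the answer is the unique maximizer of $\xi$ on every induction prompt of length at most $L$.

**Definition 2.** The first layer is a *previous token head up to length $L$* if $\sigma(\theta_t)_{t-1}>1/2$ at every position $t\ge2$ of every sequence of length at most $L$.

The other tokens of a prompt are arbitrary. The trigger may occur many times, and $y=q$ is allowed.

### 3.4 Bigram model with triggered transitions

We train on the uniform triggered bigram model of [3, 4], conditioned on the second trigger being at position $T$. Equivalently, draw $q\in[V]$ and $p\in[T-1]$ uniformly and set $z_p=z_T=q$. Fill the other positions independently and uniformly from $[V]\setminus\{q\}$. The label is $y=z_o$, where $o=p+1$.

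The loss is the average cross-entropy over $N$ independent sequences. The matrices $W_O^2,W_K^2,W_K^1$ start at zero and take one gradient step each, in this order, on the same sample. The population loss is included as $N=\infty$.

## 4 Theoretical result

We first show that the trained model overlooks no pattern. We then determine the resources that it needs.

### 4.1 Detection of all patterns

Our starting point is the following result.

**Theorem 1 (Wang and Sato [4, Theorem 2], informal).** *Assume orthonormal embeddings and the population loss, and use a simplified, linearized second layer. After the three steps, the score of the pair $(r_{-1},e_v)$ has a leading term of order $\sum_t\Pr(p=t-1)/t$, up to a common scale. It depends neither on $v$ nor on the position of the query.*

We replace this statement about one score by a guarantee for the whole network. The formal version, with polynomial dependence on $T$, is Theorem 4 in Appendix A.

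**Theorem 2 (informal).** *Fix $\delta>0$ and a sufficiently large $T$. Let $V$ be large and $N\ge C_TV\log V$. Suppose that either*

- *the model is biased and $d\ge C_T\sqrt{V\log V}$, or*
- *the model is plain and $d\ge(2+\delta)V\log V$.*

*With high probability, three gradient steps with explicit step sizes produce a previous token head and solve induction up to length $\exp(T^2/(64\log T))$, with $\lambda=1$. With a larger $\lambda$, the same holds up to length $\exp(d/C_T)$.*

When $d\ll V$, interference in $W_K^2$ is not a small perturbation of the orthonormal calculation. For example, the association $\sum_v\Phi e_ve_v^\top$ is read out with strength $1+V/d$ instead of $1$. We compute these enlarged read-outs for all the stored associations and show that the intended one still dominates.

**Remark 1.** The second step has to be large. In the exact network, $W_O^2$ also reads the output of the first layer. This opens a gradient path that the simplified calculation omits, and the path favors the *current* token. For a sufficiently small second step, offset $0$ therefore beats offset $1$ (Appendix B.2). Our proof works in the nonlinear regime of the second softmax.

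### 4.2 Width versus vocabulary size

Without a bias, the positional part of $\Gamma_1$ reads a query $e_v$ through the number $e_v^\top\sum_ke_k$. This number has mean $1$ and variance about $V/d$. When it is negative, the head turns away from the previous token.

**Theorem 3.** *Consider the plain model. Fix $\delta\in(0,1)$, $T\ge T_0(\delta)$ and $\lambda=1$. Use the step sizes of Appendix A.2 with $L=T$ and a fixed $\beta$. Let $V\to\infty$ with $N/(V\log V)\to\infty$.*

1. *If $V/3\le d\le(2-\delta)V\log V$, then with probability tending to one the trained model answers some induction prompt of length $7$ incorrectly.*
2. *If $d/V\to\alpha\in(0,\infty)$, then $R\to\Pr(\mathcal N(0,1)<\sqrt\alpha)$ in probability.*
3. *If $\limsup d/V<1/2$, then with probability tending to one no value of $W_K^1$ gives a previous token head, even up to length $2$.*

The bias removes this obstruction. The remaining requirements of Theorem 2 cannot be improved in order.

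**Proposition 1.** *In either model, each of the following holds with probability tending to one.*

1. *If $V\to\infty$ and $d=o(\sqrt{V\log V})$, no values of the trainable matrices solve induction up to length $2$.*
2. *Let $V\to\infty$ and $N\le(1-\delta)V\log V$. Fix any learner that accesses $U$ only through the empirical loss as a function of the trainable matrices. Its output does not solve induction up to length $2$.*
3. *If $d\to\infty$ and $L\ge e^{9d}$, no values of $W_K^1$ and $b$ give a previous token head up to length $L$.*

Part 1 is a reduction to linear associative memory, where the corresponding bound is known [11].

## 5 Conclusion

Three gradient steps with RPE produce a complete induction head that works far beyond the training length. With a query bias, this happens in superposition, at the optimal order of width and sample size. Without one, the previous token head is the bottleneck, and the required width is $2V\log V$.

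## 6 Limitations

The constant $T_0$ is large and the exponents of $T$ are not optimized, so our optimality claims are for fixed $T$. Training uses uniform bigrams and the layerwise schedule of [3, 4]. The threshold $2V\log V$ concerns this schedule, and longer training may lower it.

The trained model gives the trigger a logit close to that of the answer. Its margin is about $(\log T)/T$, so we guarantee the prediction and not a small cross-entropy. Prompts with conflicting continuations are not covered. We report no experiments.

## 7 Ethics statement

This paper contains only mathematical analysis and uses no datasets.

---

## A Learning of the exact transformer

### A.1 Notation table

| Symbol | Description |
|---|---|
| $n_t\in\mathbb R^V$ | one-hot vector of $z_t$ |
| $m_t\in\mathbb R^V$ | first-layer attention on tokens, $\sum_s\sigma(\theta_t)_sn_s$ |
| $A,B,A',B'$ | elements of $\{I,\Phi\}$, also used as indices |
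| $f_t^A$ | $f_t^I=n_t$ and $f_t^\Phi=m_t$, so that $x_t=\sum_AAEf_t^A$ |
| $\tau$, $\tau_A$ | $\tau=1-\frac1T\sum_{i=1}^{T-2}\frac1i$; $\tau_I=1$ and $\tau_\Phi=\tau$ |
| $\nu_t$, $\bar\nu$, $g_t$ | $n_t(y)+\tau m_t(y)$, $\ \sum_ta_t\nu_t$, $\ a_t(\nu_t-\bar\nu)$ |
| $\Psi$, $\overline{\rm tr}$, $\hat p$ | $(W_V^2)^\top W_V^2$, $\ \frac1d{\rm tr}$, $\ \sigma(\xi)$ |
| $\omega$, $\mu$, $\mu_L$ | $1+V/d$, $\ \sqrt{(\log V)/d}$, $\ \sqrt{\log(LV)/d}$ |
| $\varepsilon_1$, $\varepsilon$ | $\mu\sqrt\omega+V^{-1/2}$, $\ \varepsilon_1+\sqrt{(V\log V)/N}$ |
| $\hat{\mathbb E}$ | average over the sample |
| $\mathbb E_*$ | expectation given that the $T-2$ non-trigger tokens are distinct |
| $\mathcal F$ | $\sigma$-field of the sample and $W_V^1,W_O^1,W_V^2$ |

The constants $c,C$ and those in $O(\cdot)$ are absolute, while $c_\delta>0$ depends only on $\delta$. We write $O_T(x)$ for a quantity bounded by $T^Cx$. Under $\mathbb E_*$, the position $p$ is still uniform.

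### A.2 Setup

**1. Step sizes.** With uniform attention in both layers, define

$$
J_{AB}=\mathbb E_*\sum_tg_t\langle f_t^A,f_T^B\rangle,\qquad J=J_{\Phi I},\qquad\gamma_0=-J_{II}/J .
$$

These numbers depend only on $T$. Lemma 3 shows that $J\sim2T^{-2}\log T$ and $\gamma_0\sim1/(2\log T)$. For $\beta\in[T,T^2/16]$ and a target length $L\ge T$, the step sizes are

$$
\eta_1=V(T-1),\qquad\eta_2=\frac{\beta V}{J\omega},\qquad\eta_3\ge TV\log(LV).
$$

**2. Two kinds of error.** Write $X\simeq X^\circ$ if some $\mathcal F$-measurable $X'$ satisfies

$$
X=X'+O_T(\varepsilon_1),\qquad X'=X^\circ+O_T(\varepsilon).
$$

Thus the sampling part of the error is independent of the embeddings. Functions with Lipschitz constant $O_T(1)$ preserve this relation.

**3. Coefficient matrices.** For functions $c_{ts}(z)$ of a training sequence, put

$$
P[c]=V\,\hat{\mathbb E}\sum_{s,t}c_{ts}(z)\,n_sn_t^\top .
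$$

### A.3 Theoretical analysis of learning

**Theorem 4 (formal).** *There is an absolute constant $C_0$ such that for each $\delta\in(0,1)$ there are $T_0$ and $c_\delta>0$ with the following property. Suppose that*

$$
T\ge T_0,\quad V\ge T^{C_0},\quad N\ge T^{C_0}V\log V,\quad\log L\le\min\Big\{\frac{\lambda\beta}{4\log T},\ \frac d{T^{C_0}}\Big\},
$$

*and that one of the following holds:*

*(a) the model is biased and $d\ge T^{C_0}\sqrt{V\log V}$;*

*(b) the model is plain and $d\ge\max\{(2+\delta)V\log V,\ T^{C_0}V\sqrt{\log V}\}$.*

*With probability at least $1-V^{-c_\delta}$, the trained model satisfies $\sigma(\theta_t)_{t-1}\ge1-V^{-2}$ at every position $t\ge2$ of every sequence of length at most $L$. On the same event, for every induction prompt of length at most $L$,*

$$
\xi_k=\mathbf 1\{k=y\}+\tau\,\mathbf 1\{k=q\}+O(T^{-3})\qquad\text{for all }k\in[V].
$$

*In particular, the model solves induction up to length $L$.*

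Theorem 2 follows by taking $\beta=T^2/16$ and $\lambda=1$, or by taking $\lambda$ large.

**Proof.** We work on the events of Lemmas 1 and 2 in Appendix B.1, which are invoked $O(T)$ times. Both cases give $d\ge T^{C_0}\sqrt{V\log V}$, and hence $\varepsilon+\mu_L=O(T^{-C_0/2})$. The exponents hidden in $O_T$ do not depend on $C_0$. We choose $C_0$ so large that every $O_T(T^{-C_0/2})$ error below is at most $T^{-3}$.

**Step 1: Training of $W_O^2$.**

Initially both layers attend uniformly. Put

$$
\bar f^A=\frac1T\sum_tf_t^A,\qquad\bar x=\sum_AAE\bar f^A,\qquad P^A=V\hat{\mathbb E}[n_o(\bar f^A)^\top].
$$

The update is $W_O^2=\eta_1\hat{\mathbb E}[U(n_o-\hat p)\bar x^\top](W_V^2)^\top$. Therefore

$$
u_k^\top W_O^2W_V^2Be_l=(T-1)\sum_Au_k^\top UP^AE^\top A^\top\Psi Be_l-\eta_1\hat{\mathbb E}\big[(u_k^\top U\hat p)(\bar x^\top\Psi Be_l)\big].
$$

By Lemma 2, each token has empirical frequency at most $2/V$ at each position. Hence

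$$
\hat{\mathbb E}|\bar x^\top\Psi Be_l|\le\frac2V\sum_A\|E^\top A^\top\Psi Be_l\|_1\le C\sqrt{\omega/V}.
$$

By Lemma 1(v), the term containing $\hat p$ is $O_T(\sqrt{\omega/V}+\mu\sqrt\omega)=O_T(\varepsilon_1)$. By Lemma 1(i) and (iii), the other term is $(T-1)P^B_{kl}+O_T(\varepsilon_1)$. Lemma 2 gives $P^B_{kl}=\mathbf 1\{k=l\}\,\mathbb E_*\bar f^B(y)+O_T(\varepsilon)$.

Under $\mathbb E_*$, the token $y$ occurs only at $o$, except that it also occurs at $T-1$ when $o=T$. Thus $\mathbb E_*\bar f^I(y)=1/(T-1)$. With $\pi_s=\sum_{t=s}^T1/t$, we have $\sum_{s=1}^T\pi_s=T$, so

$$
\mathbb E_*\bar f^\Phi(y)=\frac{\sum_{s=2}^T\pi_s+\pi_{T-1}}{T(T-1)}=\frac{\tau}{T-1}.
$$

We conclude that

$$
u_k^\top W_O^2W_V^2Be_l\simeq\tau_B\mathbf 1\{k=l\}.\tag{1}
$$

The residual stream adds $O(\mu)$ to each logit, by Lemma 1(ii). Since $a$, $n_t$ and $m_t$ are probability vectors, on inputs of any length and for any attention weights,

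$$
\xi_k=\sum_ta_t\big(n_t(k)+\tau m_t(k)\big)+O_T(\varepsilon).\tag{2}
$$

In particular, $\hat p_k\le C/V$ from now on. The column sums of $P^B$ are $O_T(1)$, so $(U\hat p)^\top W_O^2W_V^2Be_l=O_T(\varepsilon_1)$. The back-propagated vector $\zeta=U(n_o-\hat p)$ therefore satisfies

$$
\zeta^\top W_O^2W_V^2Be_l\simeq\tau_B\mathbf 1\{l=y\},\qquad\zeta^\top Be_l=O(\mu).\tag{3}
$$

**Step 2: Training of $W_K^2$.**

The negative gradient in $\Gamma_2$ is $\hat{\mathbb E}\sum_t\hat g_tx_tx_T^\top$, where $\hat g_t=\frac1T\zeta^\top W_O^2W_V^2(x_t-\bar x)$. By (3), $\hat g_t\simeq g_t$. Thus

$$
\Gamma_2=\frac\beta{J\omega}\sum_{A,B}AEP^{AB}E^\top B^\top,\qquad P^{AB}=V\hat{\mathbb E}\sum_t\hat g_tf_t^A(f_T^B)^\top .
$$

Lemma 2 splits $P^{AB}$ into two parts. The first is $\mathcal F$-measurable, with entries $J_{AB}\mathbf 1\{k=l\}+O_T(\varepsilon)$. The second has operator norm $O_T(\varepsilon_1)$. Because $\|E\|^2\le C\omega$, it changes $\Gamma_2$ by $O_T(\varepsilon_1)$ in operator norm.

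Apply Lemma 1(iii) to the first part, with $M=A'^\top A$ and $M'=B^\top B'$. This gives

$$
(A'e_k)^\top\Gamma_2B'e_l\simeq\frac{\beta\,\mathbf 1\{k=l\}}{J\omega}\Big[J_{A'B'}+\frac Vd\sum_{A,B}J_{AB}\,\overline{\rm tr}(A'^\top AB^\top B')\Big].
$$

Substitute the traces of Lemma 1(i) and the identity $J_{A\Phi}=J_{AI}/T$ of Lemma 3. With $\vartheta=V/(V+d)$, we obtain

$$
(Ae_k)^\top\Gamma_2Be_l\simeq\beta K_{AB}\mathbf 1\{k=l\},\tag{4}
$$

where

$$
K_{\Phi I}=1,\quad K_{II}=-\gamma_0+\frac\vartheta T,\quad K_{I\Phi}=-\frac{\gamma_0}T,\quad K_{\Phi\Phi}=\frac{1+2\vartheta}T-\vartheta\gamma_0 .\tag{5}
$$

The last three coefficients are $O(1/\log T)$, uniformly in $V/d$.

**Step 3: Training of $W_K^1$.**

Let $c_{ts}$ be the negative derivative of the loss of one sequence in $\theta_{ts}$, at $\theta=0$. It equals the derivative of

$$
\sum_{t'}a_{t'}\,\zeta^\top W_O^2W_V^2x_{t'}+\zeta^\top x_T
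$$

with $\zeta$ held fixed. This derivative is a polynomial of bounded degree, with $O_T(1)$ terms, in the weights $a_{t'}$ and the entries in (3) and (4) for tokens of the sequence. These entries are $O_T(1)$, and $\|\sigma(x)-\sigma(x')\|_1\le2\|x-x'\|_\infty$. Hence $c_{ts}\simeq c^\circ_{ts}:=\partial F/\partial\theta_{ts}|_{\theta=0}$, where

$$
F=\sum_t\sigma(\psi)_t\,\nu_t,\qquad\psi_t=\beta\sum_{A,B}K_{AB}\langle f_t^A,f_T^B\rangle.\tag{6}
$$

Define the offset scores and the same-token score by

$$
\rho_j=\mathbb E_*\sum_{t>j}c^\circ_{t,t-j},\qquad\kappa=\mathbb E_*\sum_{s\le t}c^\circ_{ts}\mathbf 1\{z_s=z_t\}.
$$

Note that $\rho_j=0$ for $j\ge T$. Lemma 4 shows that

$$
\rho_1\ge c,\qquad\max\Big\{|\rho_0|,\ |\kappa|,\ \sup_{j\ge2}\rho_j\Big\}\le\frac{C\rho_1}{\sqrt{\log T}}.\tag{7}
$$

Put $P=P[c]$ and $w_j=V\hat{\mathbb E}\sum_{t>j}c_{t,t-j}n_t$. The update is $\Gamma_1=\eta_3G$, where

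$$
VG=EPE^\top+\sum_{j<T}r_{-j}(Ew_j)^\top+EP\mathbf 1\,b^\top+\sum_{j<T}(\mathbf 1^\top w_j)\,r_{-j}b^\top.\tag{8}
$$

The vector $w_j$ is the diagonal of a coefficient matrix supported on $s=t$. By Lemma 2,

$$
w_j=\rho_j\mathbf 1+w_j'+w_j'',\qquad\|w_j'\|_\infty=O_T(\varepsilon),\quad\|w_j''\|_\infty=O_T(\varepsilon_1),\tag{9}
$$

where $w_j'$ is $\mathcal F$-measurable.

All three gradients are evaluated at $\Gamma_1=0$, so $P$ is independent of the positional vectors. Gaussian and chi-square tail bounds then give the following with probability at least $1-V^{-2}$. For all $j<L$, $i<T$ and $x\in\{e_v,\ EPE^\top e_v:v\in[V]\}$,

$$
\|r_{-j}\|\le2,\qquad r_{-j}^\top r_{-i}=\mathbf 1\{i=j\}+O(\mu_L),\qquad|r_{-j}^\top x|\le C\mu_L\|x\|.\tag{10}
$$

*(a) The biased model.* The first three terms of (8) have operator norm $O_T(\omega+\sqrt{V\omega})=O_T(V\varepsilon)$. Also $b^\top(e_v+b)=1+O(\mu)$. Hence $G(e_v+b)$ is within Euclidean distance $O_T(\varepsilon)$ of $\sum_j\rho_jr_{-j}$. By (10),

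$$
\theta_{ts}/\eta_3=\rho_{t-s}+O_T(\varepsilon+\mu_L).\tag{11}
$$

By (7), offset $1$ wins by at least $c\eta_3$.

*(b) The plain model.* Put $S_{j,v}=e_v^\top Ew_j$, which is zero for $j\ge T$, and $h_v=e_v^\top E\mathbf 1$. As in Step 2,

$$
e_k^\top EPE^\top e_v=\omega\kappa\mathbf 1\{k=v\}+O_T(\omega\varepsilon).
$$

For $v=z_t$, (8) and (10) therefore give

$$
\frac{V\theta_{ts}}{\eta_3}=S_{t-s,v}+\omega\kappa\mathbf 1\{z_s=v\}+O_T\Big(\omega\varepsilon+\omega\mu_L+\mu_L\max_j|S_{j,v}|\Big).\tag{12}
$$

The purely positional score $Vr_{-j}^\top Ge_v$ equals $S_{j,v}$ up to the same error. Apply the two bounds of Lemma 1(iv) to $w_j'$ and $w_j''$ respectively:

$$
S_{j,v}=\rho_jh_v+O_T\big(\varepsilon(1+\mu\sqrt V)+\varepsilon_1V/\sqrt d\big).\tag{13}
$$

The sum $E\mathbf 1$ is independent of the centered vectors $e_v-E\mathbf 1/V$. Conditioning on this sum, we can write, jointly in $v$,

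$$
h_v=\chi^2+\chi\sqrt{V/d}\,(Z_v-\bar Z).\tag{14}
$$

Here $\chi=\|E\mathbf 1\|/\sqrt V=1+O(\mu)$ with probability at least $1-V^{-2}$, and the $Z_v$ are independent standard normals with average $\bar Z$.

We now use hypothesis (b). It gives $\omega\le2$, $\mu\sqrt V\le1$ and

$$
\varepsilon_1V/\sqrt d\le2V\sqrt{\log V}/d+\sqrt{V/d}\le3T^{-C_0/2}.
$$

With probability at least $1-2V^{-\delta/4}$, every $|Z_v-\bar Z|$ is at most $\sqrt{(2+\delta/2)\log V}$. On this event, $c_\delta\le h_v\le3$ for all $v$, and the errors in (12) and (13) are at most $T^{-3}$. By (7), for $T\ge T_0(\delta)$, offset $1$ wins by at least $c_\delta\eta_3/V$.

In both cases the winning margin is at least $2\log(LV)$. The total attention on all other positions is therefore at most $V^{-2}$.

**Step 4: Prediction.**

Take an induction prompt of length $\ell\le L$, and set $z_0=z_1$ and $n_0=n_1$. Step 3 gives $\|m_t-n_{t-1}\|_1\le2V^{-2}$ for all $t$. By (4),

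$$
\begin{aligned}
\frac{x_t^\top\Gamma_2x_\ell}\beta={}&\mathbf 1\{z_{t-1}=q\}+K_{II}\mathbf 1\{z_t=q\}+K_{I\Phi}\mathbf 1\{z_t=z_{\ell-1}\}\\
&+K_{\Phi\Phi}\mathbf 1\{z_{t-1}=z_{\ell-1}\}+O_T(\varepsilon).
\end{aligned}
$$

Call $t$ *matching* if $(z_{t-1},z_t)=(q,y)$. At least one position matches. A position with $z_{t-1}\ne q$ scores at least $1/2$ less than every matching position.

The only other non-matching position is $t=1$ when $z_1=q\ne y$. In that case $z_{\ell-1}\ne q$, since otherwise $y=z_\ell=q$. Up to the error term, position $1$ then scores $1+K_{II}$, while matching positions score at least $1+K_{I\Phi}$. By (5), the gap is at least $1/(3\log T)$.

The non-matching positions therefore have total weight at most

$$
Le^{-\lambda\beta/(3\log T)}\le e^{-T/(12\log T)}\le T^{-3}.
$$

Substituting into (2) gives the stated logits. Since $1-\tau\ge1/T$, the answer is their unique maximizer. ∎

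## B Other theoretical proofs

### B.1 Supporting lemmas

We use two standard facts [17].

- A $d\times k$ matrix with independent $\mathcal N(0,1/d)$ entries has norm at most $1+\sqrt{k/d}+t$ with probability at least $1-2e^{-cdt^2}$.
- Let $x,x'\sim\mathcal N(0,I/d)$ be equal or independent, let $M$ be fixed, and let $d\ge\log V$. The Hanson–Wright inequality gives $x^\top Mx'=\mathbf 1\{x=x'\}\overline{\rm tr}M+O(\mu\|M\|)$ with probability at least $1-V^{-10}$.

**Lemma 1 (Gaussian read-outs).** *Let $V$ be large and $d\ge\sqrt{V\log V}$. Let $M,M'\in\mathbb R^{d\times d}$, $P\in\mathbb R^{V\times V}$ and $w\in\mathbb R^V$ be $\mathcal F$-measurable. Suppose that $\|M\|,\|M'\|,\|w\|_\infty\le1$ and that the absolute row and column sums of $P$ are at most $1$. Statement (i) fails with probability $O(V^{-1/2})$. Outside a further event of probability $O(V^{-2})$, statements (ii)–(v) hold for all indices.*

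*(i) We have $\|\Phi\|,\|\Psi\|\le C$ and $\|E\|,\|U\|\le C\sqrt\omega$. Up to errors $O(\mu)$,*

$$
\overline{\rm tr}(A^\top B)=\overline{\rm tr}(A^\top\Psi B)=\mathbf 1\{A=B\},\qquad\overline{\rm tr}\,\Phi^2=0,\qquad\overline{\rm tr}(\Phi^\top\Phi)^2=3,
$$

*and every product of three factors from $\{\Phi,\Phi^\top\}$ has normalized trace $0$.*

*(ii) For $x,x'$ among the $e_k$, the $u_k$ and the Gaussian bias, $x^\top Mx'=\mathbf 1\{x=x'\}\overline{\rm tr}M+O(\mu)$.*

*(iii) We have*

$$
\begin{aligned}
u_k^\top UPE^\top Me_l&=P_{kl}\,\overline{\rm tr}M+O(\mu\sqrt\omega),\\
e_k^\top MEPE^\top M'e_l&=P_{kl}\,\overline{\rm tr}M\ \overline{\rm tr}M'+\mathbf 1\{k=l\}\frac{{\rm tr}P}d\,\overline{\rm tr}(MM')+O(\mu\omega).
\end{aligned}
$$

*(iv) We have $|e_v^\top Ew|\le C(1+\mu\sqrt V)$ and $\|E^\top e_v\|_1\le C(1+V/\sqrt d)$.*

*(v) At initialization, $|u_k^\top U\hat p|\le C(1/V+\mu\sqrt{T/V})$ for every input of length $T$.*

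**Proof.** (i) The norm bounds are the first standard fact. For each listed product, the gradient of the normalized trace has expected squared Frobenius norm $O(1/d)$. The Gaussian Poincaré inequality, ${\rm Var}f\le d^{-1}\mathbb E\|\nabla f\|^2$, gives variance $O(d^{-2})$. By Chebyshev's inequality, a deviation larger than $d^{-1/2}$ has probability $O(1/d)$.

It remains to compute the means. Products with an odd number of factors $\Phi$ or $\Phi^\top$ have mean zero by sign symmetry. Also $\mathbb E\Phi^\top\Phi=\mathbb E\Psi=I$ and $\mathbb E\,{\rm tr}\,\Phi^2=1$. For the last trace, let $X=(W_O^1)^\top W_O^1$ and $Y=W_V^1(W_V^1)^\top$. Then

$$
\mathbb E[YXY\mid X]=(1+1/d)X+(\overline{\rm tr}X)I,\qquad\mathbb E\,\overline{\rm tr}X^2=2+1/d.
$$

Hence $\mathbb E\,\overline{\rm tr}(XYXY)=3+O(1/d)$.

(ii) This follows from Hanson–Wright and a union bound. We also use it below for $I$, $\Phi$, $M'$ and $M'M$.

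(iii) The first expression is $\sum_i(u_k^\top u_i)(PE^\top Me_l)_i$. By (ii) and the row-sum bound, its term $i=k$ is $P_{kl}\overline{\rm tr}M+O(\mu)$. Given $\mathcal F$, $E$ and $u_k$, the rest is a centered Gaussian. Its standard deviation is at most $\|u_k\|\,\|PE^\top Me_l\|/\sqrt d\le C\sqrt{\omega/d}$, because $\|P\|\le1$. A Gaussian tail bound gives the first claim.

The second expression is $\sum_{i,j}P_{ij}(e_k^\top Me_i)(e_j^\top M'e_l)$. Consider the terms with $i$ or $j$ in $\{k,l\}$. Their weights $|P_{ij}|$ sum to at most $4$, so by (ii) they contribute $P_{kl}\overline{\rm tr}M\,\overline{\rm tr}M'+O(\mu)$.

The rest is $e_k^\top MQM'e_l$, where $Q=\sum_{i,j\notin\{k,l\}}P_{ij}e_ie_j^\top$. This matrix is independent of $e_k,e_l$ and has norm at most $C\omega$. By Hanson–Wright, the rest equals $\mathbf 1\{k=l\}\overline{\rm tr}(MQM')+O(\mu\omega)$. Finally, (ii) gives

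$$
\overline{\rm tr}(MQM')=\frac1d\sum_{i,j\notin\{k,l\}}P_{ij}\,e_j^\top M'Me_i=\frac{{\rm tr}P}d\,\overline{\rm tr}(MM')+O\Big(\frac{1+V\mu}d\Big).
$$

(iv) Given $e_v$, the numbers $e_v^\top e_k$ for $k\ne v$ are independent $\mathcal N(0,\|e_v\|^2/d)$. The first bound follows from a Gaussian tail bound. The second follows from a chi-square tail bound and Cauchy–Schwarz.

(v) Initially $\xi=U^\top x_T$. Here $x_T$ is independent of $U$, $\|x_T\|\le C$, and $\|\xi\|_\infty\le1$ by (ii). The softmax denominator is thus at least $V/e$, and the term $\hat p_k\|u_k\|^2$ is $O(1/V)$.

The vector $\sum_{i\ne k}e^{\xi_i}u_i$ is independent of $u_k$. Since $|e^{\xi_i}-1|\le2|\xi_i|$, its norm is at most

$$
\Big\|\sum_{i\ne k}u_i\Big\|+2\|U\|^2\|x_T\|\le C(\sqrt V+\omega)\le C\sqrt V.
$$

Apply a Gaussian tail bound to its inner product with $u_k$, and take a union bound over the $V^{T+1}$ pairs $(k,z)$. ∎

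**Lemma 2 (sample averages).** *Let $N\ge CV\log V$. Let $c^\circ_{ts}(z)=O_T(1)$ be deterministic and invariant under relabeling of the vocabulary. With probability $1-O(V^{-2})$, each token has empirical frequency at most $2/V$ at each position, and the following holds. Whenever $c\simeq c^\circ$, we have $P[c]=P'+P''$, where*

- *$P'$ is $\mathcal F$-measurable, has absolute row and column sums $O_T(1)$, and satisfies*
$$
P'_{kl}=\mathbf 1\{k=l\}\,\mathbb E_*\sum_{s,t}c^\circ_{ts}\mathbf 1\{z_s=z_t\}+O_T(\varepsilon);
$$
- *$P''$ has absolute row and column sums, and hence operator norm, $O_T(\varepsilon_1)$.*

**Proof.** Each $z_t$ is uniform, so the frequency bound follows from a Chernoff bound. It implies that for any $\tilde c$, even one that depends on the sample, the absolute row and column sums of $P[\tilde c]$ are at most $2T^2\sup|\tilde c|$.

Let $c'$ be the $\mathcal F$-measurable family in the relation $c\simeq c^\circ$, and take $P'=P[c']$ and $P''=P[c-c']$. Then $P'_{kl}=P[c^\circ]_{kl}+O_T(\varepsilon)$, so only $P[c^\circ]$ remains to be estimated.

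The summand defining $P[c^\circ]_{kl}/V$ is $O_T(1)$. It vanishes unless $k$ occurs in the sequence, which has probability at most $T/V$. By Bernstein's inequality, $P[c^\circ]_{kl}$ is within $O_T(\sqrt{(V\log V)/N})$ of its mean.

By relabeling symmetry, this mean is $\mathbb E\sum c^\circ_{ts}\mathbf 1\{z_s=z_t\}$ for $k=l$, and $O_T(1/V)$ otherwise. Two non-trigger tokens coincide with probability at most $T^2/V$, so replacing $\mathbb E$ by $\mathbb E_*$ costs $O_T(1/V)$. ∎

### B.2 Signs of the learned associations

In this subsection the non-trigger tokens are distinct. Limits are taken as $T\to\infty$, uniformly in $\beta$ and $\vartheta$. At $\theta=0$, we have $m_t(q)=\mathbf 1\{t\ge p\}/t$ for $t<T$ and $m_T(q)=2/T$. For every vector $f$ supported on the tokens of the sequence,

$$
\langle f,n_T\rangle=f(q),\qquad\langle f,m_T\rangle=\big(\mathbf 1^\top f+f(q)\big)/T.\tag{15}
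$$

If $p\le T-2$, then

$$
\nu_t=\mathbf 1\{t=o\}+\tau\,\mathbf 1\{t\ge o\}/t.\tag{16}
$$

**Lemma 3.** *We have $J_{A\Phi}=J_{AI}/T$, $\ J_{II}=-(1+o(1))T^{-2}$ and $J_{\Phi I}=(2+o(1))T^{-2}\log T$.*

**Proof.** The first identity follows from (15) and $\sum_tg_t=0$.

Next, $TJ_{II}=\mathbb E_*[\nu_p+\nu_T-2\bar\nu]$. The expectations computed in Step 1 give $\mathbb E_*\bar\nu=(1+\tau^2)/(T-1)$. The sum $\nu_p+\nu_T$ equals $\tau/T$ if $p\le T-2$, and $2+O(1/T)$ if $p=T-1$. Hence $T^2J_{II}\to1+2-4=-1$.

Finally,

$$
TJ_{\Phi I}=\mathbb E_*\Big[\sum_t\nu_tm_t(q)-\bar\nu\sum_tm_t(q)\Big].
$$

The first sum is $(1+\tau)/(p+1)+O(p^{-2}+T^{-1})$. This follows from (16) for $p\le T-2$ and is immediate for $p=T-1$. Its mean is $(2\log T+O(1))/T$. The second term is $O(T^{-1}(1+\log(T/p))^2)$, whose mean is $O(1/T)$. ∎

**Lemma 4.** *For $T\ge T_0$ and $T\le\beta\le T^2/16$,*

$$
\rho_1\ge\frac{c\beta}T,\qquad\max\Big\{|\rho_0|,\ |\kappa|,\ \sup_{j\ge2}\rho_j\Big\}\le\frac{C\beta}{T\sqrt{\log T}}.
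$$

**Proof.** Call a quantity *negligible* if it is $O(\beta/(T\sqrt{\log T}))$. Here $a=\sigma(\psi)$, with $\psi$ as in (6). By (15), up to an additive constant that we drop,

$$
\psi_t=\beta'm_t(q)-\gamma\,n_t(q),
$$

where

$$
\beta'=\beta\Big(1+\frac{K_{\Phi\Phi}}T\Big)\sim\beta,\qquad\gamma=-\beta\Big(K_{II}+\frac{K_{I\Phi}}T\Big)\sim\frac\beta{2\log T}.
$$

*(i) Reduction to the key path.* Let $\partial$ denote the derivative in $\theta$ along $D_{ts}=\mathbf 1\{t-s=j\}$ or along $D_{ts}=\mathbf 1\{z_s=z_t\}$. Then $\mathbb E_*\partial F$ equals $\rho_j$ or $\kappa$, respectively. The second direction consists of offset $0$ and the single pair $(T,p)$. We have

$$
\partial m_t=\frac1t\sum_{s\le t}D_{ts}(n_s-m_t),\qquad\partial F=\tau\sum_ta_t\,\partial m_t(y)+\sum_tg_t\,\partial\psi_t.
$$

Note that $\|\partial m_t\|_\infty\le2/t$, and that $\partial m_t(y)=\partial m_t(q)=0$ for $t<p$. Also $\sum_t|g_t|\le2\bar\nu\le4$.

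The first sum in $\partial F$ is at most $2/p$ in absolute value. Its mean is $O((\log T)/T)$, which is negligible. For the second sum, (15) and $\mathbf 1^\top\partial m_t=0$ give

$$
\partial\psi_t=\beta'\,\partial m_t(q)+\beta\,\langle K_{I\Phi}n_t+K_{\Phi\Phi}m_t,\ \partial m_T\rangle.
$$

The last term is $O(\beta/(T\log T))$, which is negligible. The case $p=T-1$ contributes $O(\beta/T^2)$ to the remaining mean, and is negligible too.

For offset $j$,

$$
t\,\partial m_t(q)=\mathbf 1\{t=p+j\}+\mathbf 1\{t=T,\,j=0\}-m_t(q)\mathbf 1\{t>j\}.
$$

Set $g_t=0$ for $t>T$. Up to a negligible error, uniformly in $j$,

$$
\rho_j=\frac{\beta'}{T-1}\sum_{p\le T-2}\Big[\frac{g_{p+j}}{p+j}+O\Big(|g_T|+\frac1{p^2}\sum_t|g_t|\Big)\Big],\tag{17}
$$

where $g$ depends on $p$. The formula with $j=0$ also holds for $\kappa$.

*(ii) Shape of the attention.* For $p\le T-2$, the scores are

$$
\psi_t=0\ \ (t<p),\qquad\psi_p=\frac{\beta'}p-\gamma,\qquad\psi_t=\frac{\beta'}t\ \ (o\le t<T),\qquad\psi_T=\frac{2\beta'}T-\gamma.
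$$

Thus $\psi_T\le\psi_o-\gamma/2$, which gives $|g_T|\le2e^{-\gamma/2}$. Also $\psi_t\le\psi_o$ for all $t\ne p$. Put

$$
\Delta_p=\psi_p-\psi_o=\frac{\beta'}{p(p+1)}-\gamma.
$$

Then $a_p\le e^{\Delta_p}$ and $1-a_p\le Te^{-\Delta_p}$. Since $\nu_p=0$, we have $\bar\nu\le2(1-a_p)$. Consequently,

$$
\sum_t|g_t|\le4Te^{-\Delta_p},\qquad|g_p|\le2a_p(1-a_p)\le2Te^{-|\Delta_p|}.\tag{18}
$$

If $p\le\sqrt{\log T}$, then $\Delta_p\ge\beta/(3\log T)\ge\sqrt T$. By (18), all these values of $p$ together are negligible in (17). For the others, $\sum_{p>\sqrt{\log T}}p^{-2}=O(1/\sqrt{\log T})$. Up to a negligible error,

$$
\rho_j=\frac{\beta'}{T-1}\sum_{\sqrt{\log T}<p\le T-2}\frac{g_{p+j}}{p+j},\qquad\kappa=\rho_0.\tag{19}
$$

*(iii) Offsets $j\ge2$.* For $t>o$, (16) gives $g_t\le\nu_t\le1/t$. Each term of (19) is therefore at most $p^{-2}$, which gives the claimed upper bound.

*(iv) Offset $0$.* Suppose $|\Delta_p|\le\sqrt T$. Since $\gamma\ge cT/\log T$, this forces $p\sim\sqrt{2\log T}$. Then

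$$
\Delta_p-\Delta_{p+1}=\frac{2\beta'}{p(p+1)(p+2)}>2\sqrt T.
$$

As $\Delta_p$ is decreasing, there is at most one such $p$. It contributes $O(1/\sqrt{\log T})$ to the sum in (19). By (18), the other values contribute at most $2T^2e^{-\sqrt T}$. Hence $\rho_0$ and $\kappa$ are negligible.

*(v) Offset $1$.* By (16), $\nu_o-\nu_t\ge1$ for every $t\ne o$. So $g_o\ge a_o(1-a_o)\ge0$ for all $p\le T-2$, and it suffices to keep the range $\sqrt\beta\le o\le2\sqrt\beta$. This range lies within the sum in (19), because $T\le\beta\le T^2/16$. In this range:

- for $o<t\le2o$ with $t<T$, we have $\psi_o-\psi_t=\beta'(t-o)/(to)\ge(t-o)/9$;
- for $t=p$, we have $\Delta_p\le2-\gamma<0$;
- for every other $t\ne o$, we have $\psi_o-\psi_t\ge\min\{\beta'/(2o),\,\gamma/2\}\ge\sqrt T/5$.

Summing the exponentials gives $a_o\ge c$. Moreover,

$$
1-a_o\ge a_{o+1}=a_o\,e^{-\beta'/((p+1)(p+2))}\ge e^{-2}a_o.
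$$

Hence $g_o\ge c$ throughout the range. The sum of $1/o$ over the range is at least $1/3$, so $\rho_1\ge c\beta/T$. ∎

**Proof of Remark 1.** At $\beta=0$, only the first sum in $\partial F$ remains, and $a_t=1/T$. Therefore

$$
\rho_0-\rho_1=\frac\tau T\,\mathbb E_*\sum_{t=2}^T\frac{n_t(y)-n_{t-1}(y)}t.
$$

Every occurrence of $y$ is at some position $s\ge2$. It contributes $1/s-1/(s+1)$ to the sum, or $1/T$ if $s=T$. Thus $\rho_0>\rho_1$, and by continuity this persists for small $\beta>0$. The derivation of (11)–(13) does not use the lower bound on $\beta$, so the $\rho_j$ are still the limiting offset scores. ∎

### B.3 The threshold without a query bias

**Proof of Theorem 3.** In parts 1 and 2, $T$ is fixed, $\omega$ is bounded and $\varepsilon\to0$. Equations (2), (4) and (12)–(14) remain valid, since they were derived using only $d\ge T^{C_0}\sqrt{V\log V}$ as the width condition. All statements below hold with probability tending to one.

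By (9), for every $j<T$,

$$
\sum_v(S_{j,v}-\rho_jh_v)^2\le\|E\|^4\,\|w_j-\rho_j\mathbf 1\|^2=o(V).
$$

So all but $o(V)$ tokens are *regular*, meaning that $S_{j,v}=\rho_jh_v+o(1)$ for all $j$. By (14), $\max_v|h_v|=O_\omega(\sqrt{\log V})$, with a constant depending only on the bound on $\omega$. The error in (12) is therefore $o(1)$ for regular tokens.

*Part 2.* By (14), the empirical law of $h_v$ tends to $\mathcal N(1,1/\alpha)$. Fix $x>0$. By (7), a regular token with $h_v\ge x$ has its largest positional score at offset $1$. A regular token with $h_v\le-x$ prefers offset $0$ to offset $1$. Letting $x\to0$ proves the claim.

*Part 1.* We first find a token $v$ such that

$$
h_v\le-c_\delta,\qquad S_{j,v}=\rho_jh_v+o(|h_v|)\quad\text{for all }j.\tag{20}
$$

By passing to subsequences, we may assume that $d/V$ converges or tends to infinity. If it converges, a positive fraction of the tokens are regular and have $h_v\le-1$. Any of them satisfies (20).

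If $d/V\to\infty$, take the token minimizing $h_v$ and put $y_*=\mu\sqrt V\ge(2-\delta)^{-1/2}$. The minimum of $V$ standard normals is $-(1+o(1))\sqrt{2\log V}$. So (14) gives

$$
h_v\le-\big(\sqrt2-\sqrt{2-\delta}-o(1)\big)\,y_*.
$$

The error in (13) is $O_T\big((1+y_*)(\varepsilon+\sqrt{V/d})\big)=o(y_*)$. This proves (20).

By (7), (12) and $\omega\le4$, the query $v$ prefers offset $0$ to offset $1$ by at least $c_\delta\eta_3/V\to\infty$. Its attention on the previous position tends to zero.

Choose three distinct regular tokens $k,k',q$ whose values of $h$ are at least $1/2$. They exist by (14), and they attend to the previous position with weight $1-o(1)$. Consider the prompt

$$
(k,\ k,\ k,\ q,\ v,\ k',\ q),
$$

whose answer is $v$. Up to $o(1)$, the vector $m_5$ is supported on $\{k,v\}$ and $m_7$ is the one-hot vector of $k'$.

By (4), positions $1,2,3,5$ have second-layer score $o(1)$. Position $6$ has score $\beta K_{I\Phi}+o(1)$, and $K_{I\Phi}<0$. All scores are bounded, so $a_1$ stays bounded away from zero. By (2),

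$$
\xi_k\ge3(1+\tau)a_1-o(1),\qquad\xi_v\le(1+2\tau)a_1+o(1).
$$

Hence the model prefers $k$ to the answer $v$.

*Part 3.* On the sequence $(v,v)$, a previous token head must satisfy $(r_{-1}-r_0)^\top\Gamma_1e_v>0$. So all the $e_v$ must lie in one open half-space through the origin. By Wendel's theorem [18], this event has probability $2^{-(V-1)}\sum_{i<d}\binom{V-1}i$. This tends to zero when $\limsup d/V<1/2$. ∎

### B.4 Lower bounds

**Proof of Proposition 1.**

*Part 1.* On the prompt $(v,v)$, both hidden states equal $(I+\Phi)e_v$, whatever the attention weights. The logits are $U^\top We_v$, with $W=(W_O^2W_V^2+I)(I+\Phi)$. Thus one linear memory $W\ne0$ must store all $V$ pairs. The sharp threshold for this problem is proved in [11]. We give a short argument for the order that we need.

Fix a unit vector $x$. The probability that $\max_ku_k^\top x<\mu/2$ is at most $(1-V^{-1/4})^V\le e^{-V^{3/4}}$. The probability that fewer than $V/2$ of the numbers $|e_v^\top x|$ exceed $1/(2\sqrt d)$ is at most $e^{-cV}$.

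The unit sphere has a $1/V$-net of size at most $(3V)^d=e^{o(V^{3/4})}$, and with high probability all embeddings have norm $O(\sqrt{\log V})$. So with probability tending to one, for all $x\in\mathbb R^d$,

$$
\max_ku_k^\top x\ge c\mu\|x\|,\qquad\sum_v|e_v^\top x|\ge\frac{cV\|x\|}{\sqrt d}.
$$

Apply the second bound to $x=W^\top Z$ and average over a standard Gaussian vector $Z$. This gives $\sum_v\|We_v\|\ge cV\|W\|_F/\sqrt d$. If $W$ stores all pairs, the first bound then gives

$$
\|W\|_F\,\|UE^\top\|_F\ge\sum_vu_v^\top We_v\ge\frac{cV\sqrt{\log V}}d\,\|W\|_F.
$$

Since $\mathbb E\|UE^\top\|_F^2=V$, Markov's inequality bounds the probability of this event by $Cd^2/(V\log V)\to0$.

*Part 2.* The labels are independent and uniform. By the coupon collector bound, the number $k$ of tokens that never occur as labels tends to infinity in probability.

Permuting the unembedding vectors of these tokens leaves the loss function unchanged. It therefore leaves the learner's output unchanged, and with it the matrix $W$ of Part 1. The $k!$ arrangements are equally likely, and at most one of them answers all prompts $(v,v)$ correctly. The success probability is at most $\mathbb E[1/k!]\to0$.

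*Part 3.* Take a $1/4$-net of the unit sphere with at most $9^d$ points. For a net point $x$ and $r\sim\mathcal N(0,I/d)$, a change of variables and the symmetry of the ball give

$$
\Pr(\|r-4x\|\le1)\ge e^{-8d}\Pr(\|r\|\le1)\ge e^{-8d}/2.
$$

Since $L\ge e^{9d}$, with probability tending to one each of these balls contains some $r_{-j}$ with $2\le j<L$. We may also assume $\|r_{-1}\|\le2$.

For every unit vector $x'$, some such $j$ then satisfies $r_{-j}^\top x'\ge4\cdot\frac{31}{32}-1>2\ge r_{-1}^\top x'$. Apply this to the direction of $\Gamma_1(e_v+b)$ at the last position of the constant sequence $(v,\dots,v)$ of length $L$. Another offset scores at least as much as offset $1$, so the previous position receives weight at most $1/2$. The same conclusion holds if $\Gamma_1(e_v+b)=0$. ∎
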